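# A tight inapproximability bound for resource allocation against competitive spreading processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of eliminating one of two competing processes in the $SI_1SI_2S$ model on a directed bilayer network. Healing rates equal one, and setting an edge's spreading rate to $\beta$ costs $1/\beta$. By the results of Watkins, Nowzari, Preciado and Pappas, a competitor with prevalence $1-1/\kappa$ at every node divides the cost of *locally* stable extinction by $\kappa$, and a geometric program finds the best allocation. We prove that this saving is computationally out of reach, in the worst case, once the allocation must remove an outbreak of any fixed positive size per node. For each fixed rational $\kappa>1$, the optimal allocation that ignores the competitor is within a factor $\kappa$ of the mean-field optimum, and every smaller factor is NP-hard to attain. The same hardness gap holds for the exact Markov process on $n$ nodes, started from independent node states that give both processes probability bounded away from zero. There it separates extinction in time $O(\log^2 n)$ from survival until time $e^{\sqrt n}$. We also construct networks on which eigenvalue minimization loses almost every node, although the same budget suffices for global extinction.

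## I. Introduction

A competitor can help to remove an unwanted spreading process, because the nodes it occupies cannot be infected. Watkins, Nowzari, Preciado and Pappas [1] turned this observation into a design method. Their geometric program computes the cheapest rates for which the equilibrium containing only the competitor is locally exponentially stable.

A designer usually faces an outbreak that is already under way, and local stability does not say whether that outbreak will disappear. This paper asks how much of the saving in [1] an efficient algorithm can keep while guaranteeing that it does. In the worst case it can keep essentially none, even on networks where almost the whole saving is available.

*Literature review:* The $SI_1SI_2S$ model comes from [2], [3]. Geometric programming was applied to a single $SIS$ process in [4] and to competing processes in [1]. Later work gave sufficient conditions for one process to win globally [5], [6], used a benign virus to eradicate a harmful one [7], and studied decentralized feedback [8]. The work closest to ours shows that local stability need not be global. Either process can win, depending on the initial state, on small networks [9], [10] and on networks of any size [11]. Those results concern fixed rates, and do not bound the cost or the difficulty of choosing better ones.

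Hardness is known for discrete interventions, such as deleting links [12] or seeding rival cascades [13]. To our knowledge, no inapproximability result was known for the continuous, convex-cost allocations of [1].

*Statement of contributions:* We work with directed layers, unit healing rates, and the edge cost $1/\beta$ used in the simulations of [1]. Let $1-1/\kappa$ be the competitor's largest equilibrium prevalence, with $\kappa>1$ fixed and rational.

We first show that $\kappa$ is the exact approximation threshold for removing a mean-field outbreak of fixed size per node, and also for global extinction (Theorem 3 and Corollary 1). The upper bound is an easy consequence of [1], and the lower bound is our main result. We then treat fixed budgets, and show that the eigenvalue heuristic, whose quality is left open in [1, Remark 5], can fail almost completely (Theorem 4). Finally, we prove that the hardness gap persists in the Markov process with independent initial node states (Theorem 5).

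### A. Notation and Mathematical Review

*Vectors and Matrices:* Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\rho$ is the spectral radius. We use the standard comparison principle for cooperative differential inequalities. We also use Kingman's inequality [14]: the entrywise geometric mean of nonnegative matrices $A,B$ has spectral radius at most $\sqrt{\rho(A)\rho(B)}$.

*Label Cover:* An instance has $k$ variables, an alphabet of size $q$, and $m=dk/2$ constraints, which form the edges of a loopless $d$-regular multigraph on the variables. A *literal* is a pair (variable, label). A constraint on $u,v$ *allows* the $q$ pairs of literals $\{(u,\alpha),(v,\pi(\alpha))\}$, for a given map $\pi$. A set of literals *covers* the constraint if it contains an allowed pair. A *labeling* consists of one literal for each variable.

**Proposition 1** (Label Cover [15]–[17]). *For every $\delta>0$ there are constants $q,d$ and a polynomial-time map from 3SAT formulas to instances with the following property. If the formula is satisfiable, some labeling covers every constraint. Otherwise, no labeling covers more than $\delta m$ constraints.*

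The usual instances are bipartite with constant degrees $d_1,d_2$. Replace each variable by as many copies as its degree, and impose each constraint on all pairs of copies. This preserves the value and gives $d=d_1d_2$. Taking disjoint copies makes $k$ as large as desired.

*Concentration:* For independent $Z_j\in\{0,1\}$, Hoeffding's inequality [18] states that $\sum_j c_jZ_j$ deviates from its mean by more than $r$ with probability at most $2\exp(-2r^2/\sum_jc_j^2)$.

## II. Model and Problem Statement

Processes $\mathcal A$ and $\mathcal B$ spread on two strongly connected digraphs with the same $n$ nodes. A node $j$ in state $I^{\mathcal A}$ infects a susceptible out-neighbor $i$ at rate $\beta_{ji}$. A node in state $I^{\mathcal B}$ does so at rate $\nu_{ji}$. Every infected node returns to the susceptible state $S$ at rate one.

Write $x_i,y_i$ for the mean-field prevalences of $\mathcal A,\mathcal B$, and put $s_i=1-x_i-y_i$. The mean-field model of [1] is

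$$\dot x_i=s_ia_i-x_i,\qquad \dot y_i=s_ib_i-y_i, \tag{1}$$

with the *pressures*

$$a_i=\sum_j\beta_{ji}x_j,\qquad b_i=\sum_j\nu_{ji}y_j. \tag{2}$$

To prepare for the Markov process, we also consider (1) with other continuous nonnegative pressures. In every case $x_i,y_i,s_i$ stay nonnegative, and

$$\dot s_i=1-(1+a_i+b_i)s_i. \tag{3}$$

The rates $\nu$ are given, with $\rho(\nu)>1$. In the absence of $\mathcal A$, every nonzero $y$ converges to a unique endemic equilibrium $\bar y$ [19]. We put $\kappa=\max_i(1-\bar y_i)^{-1}$.

An *allocation* assigns a rate $\beta_{ji}>0$ to each edge of the $\mathcal A$-layer, at total cost $c(\beta)=\sum 1/\beta_{ji}$. Two benchmarks are

$$C_{\rm loc}=\inf\{c(\beta):\rho(\operatorname{diag}(\mathbf 1-\bar y)\beta^T)<1\},\qquad C_0=\inf\{c(\beta):\rho(\beta)<1\}.$$

The first is the cost of making $(0,\bar y)$ locally exponentially stable [1, Theorems 1 and 2]. The second is the cost of extinction when the competitor is ignored [4]. Geometric programming finds allocations attaining either value to any fixed relative accuracy in polynomial time.

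We address three questions:

(a) How well can the cost of removing an existing outbreak be approximated?

(b) What can be guaranteed under a fixed budget?

(c) Do the obstacles remain in the exact Markov process?

## III. Extinction Conditions

This section builds a network from a Label Cover instance, and gives conditions under which $\mathcal A$ dies out or survives on it.

Fix rationals $\kappa>1$ and $\varepsilon\in(0,1/2)$, and put $\theta=1-1/\kappa$ and $\eta=\varepsilon/8$. Asymptotic notation refers to $k\to\infty$, with constants depending only on $\kappa,\varepsilon,q,d$. We always assume that $k$ is sufficiently large in terms of these four numbers.

### A. The Network

The iterates of $\varphi(z)=\kappa z/(1+\kappa z)$ increase to $\theta$ from any point of $(0,\theta)$, and $1+\kappa\theta=\kappa$. We may therefore fix an integer $T\ge1$ such that the $T$-th iterate satisfies

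$$1+\kappa\,\varphi^{T}\!\big(\theta/(2q)\big)>\kappa/(1+\eta). \tag{4}$$

Set

$$L=\lceil100\log_2k\rceil,\quad w=\Big\lceil\frac{5\kappa kL}{\eta m}\Big\rceil,\quad W=mw,\quad \zeta=k^{-100}6^{-w},\quad M=\zeta^{-12}.$$

Then $w=\Theta(\log k)$, so $M$ is bounded by a polynomial in $k$. Moreover,

$$5\kappa kL/\eta\le W\le6\kappa kL/\eta\le k^2. \tag{5}$$

The nodes are divided into the following *groups*, each of size $M$ unless stated otherwise.

- Each constraint has a *core* of $w$ groups, a *gate* for each of its $q$ allowed pairs, and $T$ *boosters*.
- Each literal $\ell$ has a *chain* of groups $H_{\ell,0},\dots,H_{\ell,L}$, and a *relay* $R_\ell$ of size $k^{14}M$.
- There are two *sources*, a *return path* of groups $D_0,\dots,D_L$, and an *audience* of size $k^{16}M$.

There are $O(k\log k)$ groups, and the audience contains a fraction $1-O(1/k)$ of all nodes.

A *link* $P\to Q$ consists of all edges from group $P$ to group $Q$. It has *weight* $\omega$ if each of these edges has rate $\omega/|P|$.

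*The $\mathcal B$-layer.* Each source receives weight $\kappa(1-1/k)$ from the other source, and total weight $\kappa/k$ in equal parts from all non-source groups. For each constraint:

- the first booster receives weight $\kappa/q$ from each gate;
- each later booster receives weight $\kappa$ from the preceding booster;
- each core group receives weight $\kappa$ from the last booster.

Every remaining group, including every gate, receives weight $\kappa$ from the first source. This layer is strongly connected, and each node has total incoming rate $\kappa$. Hence $\bar y=\theta\mathbf 1$ and $C_0=\kappa C_{\rm loc}$.

*The $\mathcal A$-layer.* The links in the following table form a strongly connected layer. The designer may choose the rate of every edge separately. The last column defines one particular allocation $\beta^\Lambda$ for each labeling $\Lambda$.

| Type | Links | Weight in $\beta^\Lambda$ |
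|---|---|---|
| Core | A directed cycle through the $w$ groups of each core | $\kappa/(1+4\eta)$ |
| Chain | $H_{\ell,j-1}\to H_{\ell,j}$ | $1/2$ if $\ell\in\Lambda$, otherwise $q$ |
| Return | $D_{j-1}\to D_j$ | $1/k$ |
| Restart | $D_L$ to the first group of each core, to each booster, and to each source | $L^{-1/2}$ |
| Other | Each core group to each $H_{\ell,0}$; $H_{\ell,L}\to R_\ell$; $R_\ell$ to the audience and to each gate whose pair contains $\ell$; the audience, gates, boosters and sources to $D_0$ | $k^{45}$ |

The cores account for nearly all the cost, and a core is $\kappa$ times cheaper to treat when $\mathcal B$ is established in it. However, an outbreak in a core travels through the chains and relays and fills the gates, which cuts $\mathcal B$ off from that core. To keep a gate open, the designer must pay for both of its literals. A chain can attenuate the outbreak exponentially in the amount spent on it, and this turns a convex cost into a discrete choice.

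### B. Extinction

Let $\sigma_i=(1+2\eta)/\kappa$ on core nodes, and $\sigma_i=1$ elsewhere.

**Lemma 1** (Cost of a Labeling). *For every labeling $\Lambda$ we have $c(\beta^\Lambda)\le(1+5\eta)WM^3/\kappa$. There is a positive vector $u$, constant on groups, with $\max u/\min u\le e^{O(\log^2k)}$ and*

$$\sigma_i\sum_j\beta^\Lambda_{ji}u_j\le(1-\eta/2)u_i\quad\text{for all } i. \tag{6}$$

*Moreover, $\rho(\beta^\Lambda)<\kappa$ and*

$$WM^3\le C_0=\kappa C_{\rm loc}\le(1+5\eta)WM^3. \tag{7}$$

*Proof:* A link $P\to Q$ of weight $\omega$ costs $|P|^2|Q|/\omega$. In units of $M^3$, the core links cost $(1+4\eta)W/\kappa$, the chain links at most $2kL+kL$, the return links $kL$, and the restart links $O(k\sqrt L)$. The $kq$ links into the audience cost $1/k$ each, and the remaining $O(k^2\log k)$ links cost at most $k^{-13}$ each. By (5), the total is at most

$$(1+4\eta)W/\kappa+5kL\le(1+5\eta)W/\kappa.$$

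Put $u=1$ on the cores, boosters and sources. The links among the other groups form an acyclic graph. On those groups, define recursively $u_Q=2\sum_P\omega_{PQ}u_P$, where $\omega$ denotes the weights in the table. Then $1\le u\le k^{O(1)}(2q)^L=k^{O(1)}$ outside $D_1,\dots,D_L$, while $u_{D_j}=(2/k)^ju_{D_0}$. This gives the stated ratio, and $u_{D_L}\le1$.

The left side of (6) equals $u_i/2$ on the recursively treated groups. It is at most $L^{-1/2}$ on boosters and sources. On cores it is at most $\frac{1+2\eta}{1+4\eta}+o(1)\le1-\eta+o(1)$. This proves (6). Since $\sigma_i\ge1/\kappa$, we obtain $\rho(\beta^\Lambda)<\kappa$, and hence the upper bound in (7).

For the lower bound, take any allocation with $\rho(\beta)<1$. Let $\lambda<1$ and $v>0$ be the Perron root and vector of $\beta^T$ restricted to one core. Apply the arithmetic–geometric mean inequality to each equation $\lambda v_i=\sum_j\beta_{ji}v_j$, and multiply over the nodes of the core. The factors $v_i$ cancel, so $\lambda$ is at least $M$ times the geometric mean of the core's $wM^2$ rates. Their harmonic mean is thus below $1/M$, and the core costs more than $wM^3$. Summing over the $m$ cores completes the proof. ∎

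Every labeling therefore gives a nearly optimal solution of the local problem. If the labeling also covers all constraints, the extinction is global.

**Theorem 1** (Extinction). *Let the labeling $\Lambda$ cover every constraint, and let $\beta=\beta^\Lambda$.*

*(a) Let $(x,y)$ solve (1), with $y(0)\ge\varepsilon\mathbf 1$ and*

$$a_i\le\sum_j\beta_{ji}x_j+\zeta,\qquad b_i\ge\sum_j\nu_{ji}y_j-\zeta.$$

*Then $1-y_i(t)\le\sigma_i-\zeta$ at every core node for all $t\ge t_1$, where $t_1=O(\log^2k)$.*

*(b) In the mean-field model, $x(t)\to0$ exponentially from every state with $y(0)\ne0$.*

*Proof:* Put $\Delta=\ln(1/\zeta)=O(\log k)$. Equations (1) and (3) give two rules.

- If $a_i\le a$ from some time on, then $x_i\le a+\zeta$ after a further time $\Delta$.
- If $b_i\ge b\ge0$ from some time on, then $s_i\le1/(1+b)+\zeta$ after a further time $\Delta$.

When both apply,

$$y_i\ge b/(1+b)-a-2\zeta. \tag{8}$$

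*Sources.* Source nodes always have $a_i\le L^{-1/2}+\zeta$, so $x_i\le e^{-t}+o(1)$ there. The minimum $y_*$ of $y_i$ over source nodes thus satisfies, for almost every $t$,

$$\dot y_*\ge\kappa y_*\big(\theta-y_*-e^{-t}-o(1)\big)-\zeta. \tag{9}$$

At time $\ln(8/\theta)$ we have $y_*\ge\varepsilon\theta/8$, because $\dot y_i\ge-y_i$. From then on, the right side of (9) is at least $\kappa\theta y_*/4-\zeta$ whenever $y_*\le\theta/2$. Hence $y_*\ge\theta/2$ from some time $O(1)$ on.

*Gates.* Let $\ell\in\Lambda$. Applying the first rule $L$ times gives $x_i\le2^{-L}+4\zeta\le5k^{-100}$ on $H_{\ell,L}$. One more application gives $x_i=O(k^{-55})$ on $R_\ell$. Each constraint has a gate with both literals in $\Lambda$. On that gate, $a_i=O(k^{-10})$ and $b_i\ge\kappa\theta/2-\zeta$. By (8), it reaches $y_i\ge\varphi(\theta/2)-o(1)\ge\theta/2$.

*Boosters and cores.* Boosters always have $a_i=o(1)$. By (8) and induction, the $j$-th booster reaches $y_i\ge\varphi^j(\theta/(2q))-o(1)$. By (4) and the second rule, all core nodes then reach $s_i\le(1+\eta)/\kappa+\zeta\le\sigma_i$.

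From that time on, the maximum $x_*$ of $x_i$ over core nodes satisfies $\dot x_*\le-\eta x_*+o(1)$. After a further time $\Delta$ we have $x_*=o(1)$. On the cores, therefore,

$$1-y_i=s_i+x_i\le(1+\eta)/\kappa+o(1)\le\sigma_i-\zeta.$$

The total time is $O(L\Delta)$, which proves (a).

For (b), strong connectivity makes every $y_i(t)$ positive for $t>0$, and (9) holds without the term $-\zeta$. So $y_*\ge\theta/2$ eventually, and the remaining steps apply unchanged. Eventually $s_i\le\sigma_i$ at every node, and $\dot x\le(\operatorname{diag}(\sigma)\beta^T-I)x$. By (6), $x(t)$ is bounded by a constant multiple of $e^{-\eta t/2}u$. ∎

### C. Survival

We now consider an arbitrary allocation $\beta$, which need not be constant on links. Call a literal *funded* if its $L$ chain links together cost more than $M^3\ln k/(4\kappa)$. Call $\beta$ *deficient* if $c(\beta)\le(1-3\eta)WM^3$ and its funded literals cover at most $\eta m$ constraints.

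It will suffice to use the truncated rates $\tilde\beta_{ji}=\min\{\beta_{ji},k/M\}$. The next lemma finds a small outbreak that sustains itself while blocking all the gates of one constraint.

**Lemma 2** (A Self-Sustaining Outbreak). *Let $\beta$ be deficient. There are a constraint $\gamma$, a set of at most $M/k$ exceptional nodes, a set $U$ of nodes, and numbers $\xi_i\in[k\zeta,2/k]$ for $i\in U$, such that $p_i=\sum_{j\in U}\tilde\beta_{ji}\xi_j$ satisfies:*

1. *$p_i\ge(1+2\eta)\xi_i$ if $i\in U$ lies in the core of $\gamma$;*
2. *$p_i\ge3\kappa\xi_i$ for every other $i\in U$;*
3. *$p_i\ge2k$ for every non-exceptional node of the audience and of the gates of $\gamma$.*

*Proof:* See Appendix. ∎

**Theorem 2** (Survival). *Let $\beta$ be deficient. Let $(x,y)$ solve (1), with $x(0)\ge\varepsilon\mathbf 1$ and*

$$a_i\ge\sum_j\tilde\beta_{ji}x_j-\zeta,\qquad b_i\le\sum_j\nu_{ji}y_j+\zeta.$$

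*Then $\frac1n\sum_ix_i(t)\ge1-O(e^{-t}+1/k)$ for all $t\ge0$. In particular, this holds in the mean-field model.*

*Proof:* Let $\tau$ be the first time at which $x_i\le\xi_i$ for some $i\in U$. Since $x_i(t)\ge\varepsilon e^{-t}$, we have $\tau\ge\ln(\varepsilon k/2)$. Up to time $\tau$, every node has $a_i\ge p_i-\zeta$.

Consider a non-exceptional node of the audience or of a gate of $\gamma$. For $t\le\tau$ it has $a_i\ge k$, so (3) gives $s_i\le e^{-kt}+1/k$. Integrating $\dot y_i\le(\kappa+\zeta)s_i-y_i$ gives

$$1-x_i=s_i+y_i=O(e^{-t}+1/k)\qquad(t\le\tau). \tag{10}$$

It remains to show that $\tau=\infty$, since the non-exceptional audience nodes form a fraction $1-O(1/k)$ of the network.

Put $\psi(t)=e^{-t/2}+1/k$. Because $\dot y_i\le b_i-y_i$, a bound $b_i=O(\psi)$ on $[0,\tau]$ implies $y_i=O(\psi)$ there. At most a fraction $1/k$ of each gate is exceptional, so (10) gives $b_i=O(\psi)$ on the first booster of $\gamma$. Applying the implication $T+1$ times gives $y_i=O(\psi)$ on the core of $\gamma$.

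We also need a bound valid at every node. The maximum $y^*=\max_iy_i$ satisfies $\dot y^*\le(1-y^*)(\kappa y^*+\zeta)-y^*$ almost everywhere. The right side is at most $-1/5$ when $y^*\ge1-1/(2\kappa)$. Hence $y^*\le1-1/(2\kappa)$ for $t\ge3$.

Suppose that $\tau<\infty$, and choose $i\in U$ with $x_i(\tau)=\xi_i$. Then $\dot x_i(\tau)\le0$. Recall that $\zeta\le\xi_i/k$. If $i$ lies in the core of $\gamma$, then $s_i(\tau)=1-o(1)$, and

$$\dot x_i(\tau)\ge(1-o(1))(1+2\eta)\xi_i-\zeta-\xi_i>0.$$

Otherwise $s_i(\tau)\ge1/(2\kappa)-2/k$, and

$$\dot x_i(\tau)\ge(3/2-o(1))\xi_i-\zeta-\xi_i>0.$$

Both cases are contradictions, so $\tau=\infty$. ∎

## IV. Optimal Resource Allocations

We can now answer the first of our questions.

**Problem 1** (Optimal Extinction of an Outbreak). *Let $\mathcal X$ be a nonempty set of states, each with $x\ne0$ and $y\ne0$. Find the infimum $C_{\mathcal X}$ of $c(\beta)$ over the allocations for which the mean-field solution has $x(t)\to0$ from every state in $\mathcal X$.*

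The set $\mathcal X$ may be a single observed state. If it contains all such states, the problem asks for *global* extinction.

**Lemma 3** (Ignoring the Competitor). *On every network of Section II,*

$$C_0/\kappa\le C_{\rm loc}\le C_{\mathcal X}\le C_0.$$

*Proof:* The first inequality reverses the scaling in [1, Corollary 1]. If $\beta$ is feasible for $C_{\rm loc}$, the rates $(1-\bar y_i)\beta_{ji}$ are feasible for $C_0$ and cost at most $\kappa c(\beta)$. The last inequality follows from $\dot x\le(\beta^T-I)x$.

For the middle one, suppose that $x(t)\to0$ with $x(0)\ne0$. Comparison with $\mathcal B$ spreading alone gives $\limsup y(t)\le\bar y$. For each $\alpha\in(0,1)$ we therefore have, eventually,

$$\dot x\ge\big(\alpha\operatorname{diag}(\mathbf 1-\bar y)\beta^T-I\big)x.$$

Since $x(t)\neq0$, multiplying by a positive left Perron vector shows that $\alpha\,\rho(\operatorname{diag}(\mathbf 1-\bar y)\beta^T)<1$. Thus $C_{\rm loc}\le c(\alpha\beta)$, and we let $\alpha\to1$. ∎

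**Theorem 3** (Hardness Gap). *Fix rationals $\kappa>1$ and $\varepsilon\in(0,1/2)$. There is a polynomial-time map from 3SAT formulas to networks as in Section II, with $\bar y=(1-1/\kappa)\mathbf 1$, for which the mean-field model behaves as follows.*

*(a) If the formula is satisfiable, some allocation of cost at most $(1+\varepsilon)C_0/\kappa$ makes $x(t)\to0$ exponentially from every state with $y(0)\ne0$.*

*(b) If it is unsatisfiable, every allocation of cost at most $(1-\varepsilon)C_0$ gives $\frac1n\sum_ix_i(t)\ge1-\varepsilon$ for all $t\ge\ln n$, from every state with $x(0)\ge\varepsilon\mathbf 1$.*

*Proof:* Put $K=\lceil3500\kappa^2/\eta\rceil$, which does not depend on $q$ or $d$. Apply Proposition 1 with $\delta=\eta^3/(32K^2)$, and build the network of Section III. Part (a) follows from Lemma 1 and Theorem 1.

For (b), (7) gives

$$c(\beta)\le(1-8\eta)(1+5\eta)WM^3\le(1-3\eta)WM^3.$$

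By (5) and $L\le145\ln k$, the number of funded literals is at most

$$\frac{4\kappa W}{\ln k}\le\frac{24\cdot145\,\kappa^2k}{\eta}\le Kk. \tag{11}$$

We now use the standard random decoding of Label Cover. At most $\eta k/4$ variables have more than $4K/\eta$ funded literals, and these variables meet at most $\eta m/2$ constraints. Give each variable a uniformly random funded literal, independently, or an arbitrary literal if it has none. Each of the other constraints covered by the funded literals remains covered with probability at least $(\eta/(4K))^2$. There are consequently at most $\delta(4K/\eta)^2m=\eta m/2$ of them.

The allocation is therefore deficient, and Theorem 2 applies. ∎

**Corollary 1** (Exact Approximation Threshold). *Fix a rational $\kappa>1$ and $\varepsilon_0>0$. In Problem 1, let $\mathcal X$ contain a state with $x\ge\varepsilon_0\mathbf 1$. Every fixed approximation factor above $\kappa$ is attainable in polynomial time. Every fixed factor in $[1,\kappa)$ is NP-hard to attain, even when $\bar y=(1-1/\kappa)\mathbf 1$.*

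*Proof:* By Lemma 3, the geometric program for $C_0$ gives the first claim. For the second, take $\varepsilon\le\varepsilon_0$ in Theorem 3. By Lemma 1, the satisfiable case has $C_{\mathcal X}\le(1+\varepsilon)WM^3/\kappa$, and the unsatisfiable case has $C_{\mathcal X}\ge(1-\varepsilon)WM^3$. The ratio of these bounds tends to $\kappa$ as $\varepsilon\to0$. ∎

**Remark 1** (Small Outbreaks). For $\varepsilon_0\le1/\kappa$, the corollary applies to the single state $(\varepsilon_0\mathbf 1,\bar y)$. The program of [1] guarantees that some neighborhood of $(0,\bar y)$ is attracted to that equilibrium. Prescribing any fixed radius for the neighborhood, in the maximum norm, already produces the full hardness.

We turn to fixed budgets.

**Problem 2** (Fixed Budget Mitigation). *Given an initial state and a budget $\mathfrak C$, minimize the mean-field prevalence $\limsup_{t\to\infty}\frac1n\sum_ix_i(t)$ subject to $c(\beta)\le\mathfrak C$.*

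**Corollary 2** (Hardness with Extra Budget). *Fix a rational $\kappa>1$, a factor $\kappa'\in[1,\kappa)$, and a rational $\varepsilon_0\in(0,1/\kappa]$. On networks with $\bar y=(1-1/\kappa)\mathbf 1$ and initial state $(\varepsilon_0\mathbf 1,\bar y)$, it is NP-hard to distinguish between these cases:*

- *budget $\mathfrak C$ attains prevalence zero;*
- *budget $\kappa'\mathfrak C$ cannot attain prevalence below $1-\varepsilon_0$.*

*Proof:* Choose $\varepsilon\le\varepsilon_0$ with $\kappa'(1+\varepsilon)\le\kappa(1-\varepsilon)$. Apply Theorem 3 and Lemma 1 with $\mathfrak C=(1+\varepsilon)WM^3/\kappa$. ∎

The method proposed for fixed budgets in [1, Theorem 3] minimizes the leading eigenvalue of $J_{11}=\operatorname{diag}(\mathbf 1-\bar y)\beta^T-I$. Its failure can be shown without any complexity assumption.

**Theorem 4** (Failure of Eigenvalue Minimization). *Fix rationals $\kappa>1$ and $\varepsilon\in(0,1/2)$ with $1+\varepsilon\le\kappa(1-\varepsilon)$. There is a network with $\bar y=(1-1/\kappa)\mathbf 1$ whose mean-field model has the following properties for every budget $\mathfrak C\in[(1+\varepsilon)C_{\rm loc},(1-\varepsilon)\kappa C_{\rm loc}]$.*

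*(a) Some allocation within the budget makes $x(t)\to0$ from every state with $y(0)\ne0$.*

*(b) The allocation within the budget that minimizes the leading eigenvalue of $J_{11}$ is unique, and makes $J_{11}$ Hurwitz. Nevertheless, its prevalence is at least $1-\varepsilon$ from every state with $x(0)\ge\varepsilon\mathbf 1$.*

*Proof:* Place $k$ variables on a cycle, with equality constraints and $q=K+1$ labels, and build the network of Section III. A constant labeling covers every constraint, so Lemma 1 and Theorem 1 give (a).

The leading eigenvalue is $\rho(\beta)/\kappa-1$. Feasible rates are at least $1/\mathfrak C$, and every edge lies on a cycle, so $\rho(\beta)$ diverges if any rate does. A minimizer therefore exists. It makes $J_{11}$ Hurwitz because $\mathfrak C>C_{\rm loc}$.

Suppose there were two distinct minimizers. Their entrywise geometric mean would cost strictly less than $\mathfrak C$, and by Kingman's inequality its spectral radius would be no larger. Scaling it down slightly would improve the objective, which is impossible.

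The unique minimizer is invariant under all automorphisms of the $\mathcal A$-layer. Rotations of the cycle and permutations of the labels induce automorphisms that act transitively on the $kq$ chains. Hence either all literals are funded or none is. Since $kq>Kk$, (11) shows that none is. The minimizer is thus deficient, and Theorem 2 gives (b). ∎

## V. The Stochastic Process and Discussion

The simulations in [1] show that the mean-field model can be inaccurate, so one might suspect that Theorem 3 is an artifact of the approximation. We rule this out by comparing the Markov process with independent chains. Such couplings are classical in the theory of propagation of chaos [20]. We use a one-sided version, which remains valid for very long times.

**Lemma 4** (One-Sided Comparison). *On a network of Section III, let $0\le\tilde\beta\le\beta$, and suppose that*

$$\sum_j\tilde\beta_{ji}^2\le\zeta^2n^{-2/3},\qquad\sum_j\nu_{ji}^2\le\zeta^2n^{-2/3}\qquad\text{for all }i. \tag{12}$$

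*Let $(x,y)$ solve (1) with*

$$a_i=\max\Big\{0,\sum_j\tilde\beta_{ji}x_j-\zeta\Big\},\qquad b_i=\sum_j\nu_{ji}y_j+\zeta.$$

*Start the Markov process with rates $\beta,\nu$ from independent node states with marginals $(x_i(0),y_i(0))$. With probability $1-o(1)$, for all groups $Q$ and all $t\le e^{\sqrt n}$, the fraction of $Q$ in state $I^{\mathcal A}$ is at least $|Q|^{-1}\sum_{i\in Q}x_i(t)-\zeta$. The same statement holds with the two processes exchanged.*

*Proof:* See Appendix. ∎

**Theorem 5** (Stochastic Hardness Gap). *On the networks of Theorem 3, start the Markov process from independent node states. Suppose that each node has probability at least $\varepsilon$ of being in $I^{\mathcal A}$, and at least $\varepsilon$ of being in $I^{\mathcal B}$.*

*(a) If the formula is satisfiable, some allocation of cost at most $(1+\varepsilon)C_0/\kappa$ makes $\mathcal A$ extinct by time $O(\log^2n)$ with probability $1-o(1)$.*

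*(b) If it is unsatisfiable, take any allocation of cost at most $(1-\varepsilon)C_0$. With probability $1-o(1)$, at least $(1-\varepsilon)n$ nodes are in $I^{\mathcal A}$ at every time in $[\ln n,e^{\sqrt n}]$.*

*Proof:* We first check (12). The sum of the squared rates into a node is at most $\kappa^2/M$ for $\nu$, and at most $k^{92}/M$ for $\beta^\Lambda$. For any allocation truncated at $k/M$, it is at most $n(k/M)^2\le2k^{18}/M$. Since $n\le M^{13/12}$, all three bounds are at most

$$\frac1{\zeta M}=\zeta^2M^{-3/4}\le\zeta^2n^{-2/3}.$$

In case (b) the allocation is deficient, by the proof of Theorem 3. Apply Lemma 4 with the truncated rates. Theorem 2 covers the resulting solution of (1), and the claim follows.

In case (a), use $\beta^\Lambda$ for a labeling that covers every constraint, and apply Lemma 4 with the processes exchanged. Theorem 1(a) covers the resulting solution. Let $\tau$ be the first time $t\ge t_1$ at which the susceptible fraction of some core group exceeds $(1+2\eta)/\kappa$. Then $\tau\ge e^{\sqrt n}$ with probability $1-o(1)$.

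For $t\ge t_1$, let $F_Q(t)$ be the fraction of $Q$ in $I^{\mathcal A}$, and put $\mu_Q(t)=\mathbb E[F_Q(t)\mathbf 1_{\{\tau>t\}}]$. Every susceptible node of $Q$ is infected by $\mathcal A$ at the same rate $\sum_P\omega_{PQ}F_P$. The forward equation of the chain killed at $\tau$ therefore gives

$$\dot\mu_Q\le\sigma_Q\sum_P\omega_{PQ}\mu_P-\mu_Q.$$

By (6) and Markov's inequality,

$$\Pr(\mathcal A\text{ is present at time }t,\ \tau>t)\le n\,\frac{\max u}{\min u}\,e^{-\eta(t-t_1)/2}.$$

The right side is $o(1)$ for a suitable $t=O(\log^2n)$. ∎

**Remark 2** (Scope). These are worst-case results for static allocations, and they do not contradict the local statements of [1]. The networks are directed and have large degrees. Their size is polynomial, with a large exponent depending on $\kappa$ and $\varepsilon$. The matching upper bound in Corollary 1 is proved only for the mean-field model.

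## VI. Summary and Future Work

With unit healing rates and edge costs $1/\beta$, a competitor of prevalence at most $1-1/\kappa$ can reduce the mean-field cost of extinction by a factor of up to $\kappa$. For local stability, the program of [1] finds the whole reduction. For an outbreak of fixed size per node on directed layers, no polynomial-time algorithm has a worst-case factor below $\kappa$ unless $\mathrm P=\mathrm{NP}$. The same gap appears under a fixed budget and in the exact Markov process.

Our construction uses asymmetric influence and two very different layers. It would be useful to know the approximation threshold when degrees are bounded, or when the layers have the same edges. Another question is how the threshold changes when the designer can also invest in the competitor.

## Appendix

*Proof of Lemma 2:* At least $(1-\eta)m$ constraints are not covered by the funded literals. Since $1-3\eta\le(1-\eta)(1-2\eta)$, one of them, $\gamma$, has core links of total cost at most $(1-2\eta)wM^3$.

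Call a node exceptional if its incoming edges cost more than $k^3M^2$. By (5), $c(\beta)\le k^2M^3$, so at most $M/k$ nodes are exceptional. Write $P'$ for the non-exceptional part of a group $P$, so that $|P'|\ge(1-1/k)|P|$. Let $U$ consist of the non-exceptional nodes in the core of $\gamma$, and in the chains and relays of all unfunded literals.

*A single link.* For a link $P\to Q$ and a node $i\in Q'$, define

$$g_i=|P'|^2\Big/\sum_{j\in P'}1/\tilde\beta_{ji}.$$

Suppose that positive numbers $\xi_j$, $j\in P'$, have geometric mean $\xi_P$. The arithmetic–geometric–harmonic mean inequalities give

$$\sum_{j\in P'}\tilde\beta_{ji}\xi_j\ge g_i\,\xi_P. \tag{13}$$

Since $M/k\le1/\tilde\beta_{ji}\le1/\beta_{ji}+M/k$ and $i$ is not exceptional,

$$\frac1{2k^3}\le g_i\le k\ \text{ if }|P|=M,\qquad g_i\ge\frac{k^{15}}2\ \text{ if }P\text{ is a relay}. \tag{14}$$

Now suppose that $|P|=|Q|=M$ and that the link costs $rM^3$. Let $g_Q$ be the geometric mean of the $g_i$ over $Q'$. It is at least their harmonic mean, so

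$$1/g_Q\le(r+1/k)(1-1/k)^{-3}. \tag{15}$$

Given a target value $\xi_Q$, we set $\xi_i=\xi_Qg_i/g_Q$ for $i\in Q'$. These numbers have geometric mean $\xi_Q$, and by (14) each is within a factor $2k^4$ of $\xi_Q$. By (13),

$$p_i\ge\frac{g_Q\xi_P}{\xi_Q}\,\xi_i. \tag{16}$$

It remains to choose the target values.

*The core.* Summing (15) over the core links of $\gamma$ gives

$$\sum_Q1/g_Q\le(1-2\eta+o(1))w\le w/(1+2\eta).$$

Hence $\prod_Qg_Q\ge(1+2\eta)^w$. By continuity, there are numbers $h_Q\in[\min\{1,g_Q\},g_Q]$ whose product is exactly $(1+2\eta)^w$. The equations $\xi_Q=h_Q\xi_P/(1+2\eta)$ are then consistent around the cycle. Scale their solution so that its maximum is $k^{-5}$, attained at a group $P^*$. Property 1 follows from (16).

Since $\min\{1,g\}\ge e^{-1/g}$ for all $g>0$, following the cycle from $P^*$ gives

$$\xi_Q\ge k^{-5}e^{-w}2^{-w}\ge k^{-5}6^{-w}.$$

Thus $k\zeta\le\xi_i\le2/k$ on the core.

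*The chains.* Let $\ell$ be unfunded. Along the path $P^*\to H_{\ell,0}\to\dots\to H_{\ell,L}$, set

$$\xi_Q=\xi_P\min\{1,\ g_Q/(3\kappa)\}.$$

Property 2 follows from (16). By (14), the first step loses a factor of at most $6\kappa k^3$. By (15), the other $L$ steps together lose a factor of at most

$$\exp\Big(3\kappa\sum_Q1/g_Q\Big)\le\exp\big(\tfrac34\ln k+o(1)\big).$$

Therefore $k^{-9}\le\xi_Q\le k^{-5}$ along the chain, and again $k\zeta\le\xi_i\le2/k$.

*The relays, gates and audience.* For unfunded $\ell$, put $\xi_i=k^{-13}$ on $R'_\ell$. By (13) and (14), these nodes have $p_i\ge k^{-12}/2\ge3\kappa\xi_i$. This completes property 2.

Since $\gamma$ is not covered, each of its gates receives a link from the relay of an unfunded literal. The audience does too. By (13) and (14), their non-exceptional nodes have $p_i\ge k^2/2\ge2k$, which is property 3. ∎

*Proof of Lemma 4:* Give each node three independent Poisson processes. These are healing marks of rate one, and $\mathcal A$-marks and $\mathcal B$-marks $(t,h)$ of unit intensity on $[0,\infty)^2$. A healing mark sends the node to $S$. An infection mark is *active* if $h$ is at most the corresponding infection rate just before time $t$. An active mark infects the node if it is susceptible. With the actual infection rates, this constructs the Markov process $X$.

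Construct $Z$ from the same marks and initial states, but with the deterministic rates $a_i(t),b_i(t)$. The chains $Z_i$ are independent. Their forward equations are (1), so their marginals are $(x_i(t),y_i(t))$.

Write $Z_j^{\mathcal A},Z_j^{\mathcal B}$ for the state indicators. Consider the at most $3n$ linear forms

$$\sum_j\tilde\beta_{ji}Z_j^{\mathcal A},\qquad\sum_j\nu_{ji}Z_j^{\mathcal B},\qquad\frac1{|Q|}\sum_{j\in Q}Z_j^{\mathcal A}.$$

By (12) and $|Q|\ge M$, the squared coefficients of each form sum to at most $\zeta^2n^{-2/3}$. At a fixed time, Hoeffding's inequality shows that each form is within $\zeta/2$ of its mean, except with probability $2\exp(-n^{2/3}/2)$.

Cover $[0,e^{\sqrt n}]$ by a grid of mesh $e^{-2\sqrt n}$, which has $O(e^{3\sqrt n})$ points. With probability $1-o(1)$, all these bounds hold at all grid points. The total jump rate of $Z$ is $O(n^2)$, so the probability that some cell contains two jumps is $O(n^4e^{-\sqrt n})$. If no cell does, $Z(t)$ always equals its value at an endpoint of the current cell. The means of the forms are Lipschitz in time with constant $O(n^2)$, and $\zeta\ge1/n$. Hence, with probability $1-o(1)$, every form stays within $\zeta$ of its mean throughout $[0,e^{\sqrt n}]$.

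Work on this event, and order the states by $I^{\mathcal B}<S<I^{\mathcal A}$. We show by induction over the jumps of $X$ and $Z$ that $X_i\ge Z_i$ for all $i$. Suppose this holds just before time $t$. The $\mathcal A$-infection rate of node $i$ in $X$ is then at least $\sum_j\tilde\beta_{ji}Z_j^{\mathcal A}\ge a_i(t)$. Its $\mathcal B$-infection rate is at most $\sum_j\nu_{ji}Z_j^{\mathcal B}\le b_i(t)$.

Thus an $\mathcal A$-mark that is active for $Z$ is active for $X$, and a $\mathcal B$-mark that is active for $X$ is active for $Z$. Each type of mark acts on the three states by an order-preserving map. An $\mathcal A$-mark never lowers a state, and a $\mathcal B$-mark never raises one. The order is therefore preserved.

It follows that $X_i^{\mathcal A}\ge Z_i^{\mathcal A}$ throughout the interval, and the bound on the third family of forms gives the claim. The argument is unchanged when the two processes are exchanged. ∎
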